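# A Sharp Threshold in the Complexity of Meta-PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how hard it is to tell whether a concept class, given by its evaluation circuit, has a small learner. Nanashima (2020) formulated this task as meta-PAC learning, with a learner that reads $N$ bits and has $N^2$ gates. We ask how its complexity depends on the precision with which the size of the learner must be determined.

First, we find a sharp threshold. Consider separating classes that have a learner of size $N^2$ from classes that have none of size $N^\beta$, even with twice as many samples. For $2<\beta<3$, this problem is $\Sigma_2^p$-complete under randomized reductions. For $\beta\ge3$, it lies in promise-$\mathsf S_2^p$. Both statements are unconditional. Correspondingly, an NP oracle suffices to construct a learner of size $O(N^3/\log N)$, but not one of size $N^{3-\epsilon}$ unless the polynomial hierarchy collapses.

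Second, we determine the complexity beyond the threshold. If learning is hard and witness encryption exists, the problem is promise-$\mathsf S_2^p$-complete for every $\beta\ge3$.

**Keywords:** PAC learning, meta-complexity, hardness of approximation, symmetric alternation.

## 1. Introduction

Learning algorithms are designed by hand, one concept class at a time. Could a machine read the definition of a class and produce a nearly optimal learner for it? Could it do so with the help of a SAT solver?

Nanashima (2020) made such questions precise by defining a language $\mathsf{Learnable}_{\tau,m}$ of circuits that describe efficiently learnable classes. That work reduces unsatisfiability to this language, assuming that learning is hard, and gives an upper bound of $\Sigma_3^p$. These bounds are far apart. They do not tell us whether a SAT solver is enough, or whether the absence of a small learner has a short certificate of any kind.

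The definition also fixes the size of the learner to be quadratic, although we would often accept a somewhat larger learner. We show that the amount of this tolerance decides the answer. A factor of $N$, the length of the learner's input, makes the problem solvable with an NP oracle. A factor of $N^{1-\epsilon}$ leaves it complete for the second level of the polynomial hierarchy (PH).

## 2. Our Results

Circuits have fan-in two, and their size includes input gates. An *evaluation circuit* $C:\{0,1\}^s\times\{0,1\}^n\to\{0,1\}$ defines the class $\{C(u,\cdot):u\in\{0,1\}^s\}$. Throughout, $\tau=\tau(n)$ and $m=m(n)$ are polynomials, possibly constant, and
$$N:=(n+1)m.$$
The symbol $N$ keeps this meaning when we discuss circuits with more than $m$ samples.

Following Nanashima, we express learning through refutation. The two are equivalent up to polynomial factors (Vadhan, 2017; Nanashima, 2020, Theorem 26).

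**Definition 1 (Refuters)** *A circuit $L$ is a refuter with $m$ samples for a class $\mathscr C$ if, for all examples $x=(x_1,\dots,x_m)$,*

- *(soundness) $L(x,f(x_1),\dots,f(x_m))=0$ for every $f\in\mathscr C$;*
- *(completeness) $\Pr_{b\leftarrow\{0,1\}^m}[L(x,b)=1]\ge1/2$.*

*The language $\mathsf{Learnable}_{\tau,m}$ consists of the evaluation circuits of size at most $\tau(n)$ whose class has a refuter with $m$ samples and size at most $N^2$.*

We say that $L$ *accepts* when it outputs 1.

### 2.1. Meta-PAC Learning with a Gap

The exact constant $1/2$ in Definition 1 hides a counting problem.

**Proposition 2** *$\mathsf{Learnable}_{n^2,n}$ is $\mathsf{PP}$-hard.*

By Toda (1991), this language is not in PH unless PH collapses. The $\Sigma_3^p$ bound of Nanashima (2020, Theorem 14) is proved by estimating the acceptance probability, so it should be read as a bound for a problem with a gap. We remove the dependence on the exact constant by allowing twice as many samples, and we make the tolerance in size a parameter.

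**Definition 3 ($\mathsf{GapLearnable}^\beta_{\tau,m}$)** *Let $\beta>2$. An instance is an evaluation circuit of size at most $\tau(n)$. It is a yes-instance if it belongs to $\mathsf{Learnable}_{\tau,m}$. It is a no-instance if its class has no refuter of size at most $N^\beta$ with at most $2m$ samples.*

Some of our results use the almost-everywhere form of the non-uniform hardness assumption in Nanashima's work. It follows, for example, from pseudorandom functions secure against circuits.

**Definition 4 (Learning is hard)** *We say that learning is hard if there is a polynomial-time function $(\sigma,t)\mapsto h_\sigma(t)$ with the following property. For every polynomial $p$ and all large $k$, the class $\mathscr H_k=\{h_\sigma:\{0,1\}^k\to\{0,1\}\mid\sigma\in\{0,1\}^k\}$ has no refuter of size $p(k)$.*

A promise problem is in $\mathsf{prS}_2^p$ if there is a polynomial-time predicate $R$, depending on the instance, such that $\exists y\,\forall z\,R(y,z)=1$ on yes-instances and $\exists z\,\forall y\,R(y,z)=0$ on no-instances. Here $y$ and $z$ have polynomial length. The class contains $\mathsf P^{\mathsf{NP}}$ (Russell and Sundaram, 1998), and its problems are solvable in $\mathsf{ZPP}^{\mathsf{NP}}$ (Cai, 2007; Fortnow et al., 2008).

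### 2.2. The Threshold

Our main theorem is the following.

**Theorem 5 (Threshold at exponent 3)**

1. *For all $\tau$ and $m$, $\mathsf{GapLearnable}^\beta_{\tau,m}$ is in promise-$\Sigma_2^p$ if $\beta>2$, and in $\mathsf{prS}_2^p$ if $\beta\ge3$.*
2. *Let $2<\beta<3$ and let $m\ge3$ be constant. For a sufficiently large polynomial $\tau$, the problem is $\Sigma_2^p$-hard under randomized many-one reductions. If learning is hard, the same holds for every polynomial $m\ge3$.*

The second item follows at once from a stronger statement.

**Theorem 6 (Hardness of approximation)** *Let $m\ge3$ be a polynomial and let $\epsilon>0$. There are a polynomial $\tau$, a constant $\delta>0$, and a randomized polynomial-time map from sentences $\Phi=\exists y\,\forall z\,R(y,z)$, where $R$ is a circuit, to evaluation circuits $C$ of size at most $\tau(n)$ such that:*

- *if $\Phi$ is true, then always $C\in\mathsf{Learnable}_{\tau,m}$;*
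- *if $\Phi$ is false, then with probability $1-o(1)$ the class has no refuter of size $N^2n^{1-\epsilon}$ with at most $n^\delta m$ samples.*

*If learning is hard, the last conclusion can be replaced by: the class has no refuter of size $N^{3-\epsilon}$ with any number of samples.*

The same threshold governs the construction of learners.

**Corollary 7 (Constructing learners)** *For all $\tau$ and $m$, there is a zero-error expected polynomial-time algorithm with an NP oracle that, given $C\in\mathsf{Learnable}_{\tau,m}$, outputs a refuter with $2m$ samples and size $O(N^3/\log N)$. If some exponent $\beta<3$ were achievable for all $\tau$, even with bounded error and only for $m=3$, then $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$ and PH would collapse.*

### 2.3. Beyond the Threshold

Nanashima's definition of meta-PAC learning takes $\tau=n^2$ and $m=n^c$ for large $c$. Under a cryptographic assumption, our upper bound is exact for these parameters.

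**Definition 8 (Garg et al. 2013, Witness encryption)** *A witness encryption scheme consists of a randomized polynomial-time algorithm $\mathrm{Enc}$ and a deterministic polynomial-time decryption algorithm. For a circuit $\phi$ and a message $\sigma\in\{0,1\}^k$, we require:*

- *given $\phi$, a satisfying assignment, and any output of $\mathrm{Enc}(\phi,\sigma)$, decryption returns $\sigma$;*
- *for every polynomial $p$ and all large $k$, if $\phi$ is unsatisfiable and has size at most $p(k)$, then no circuit of size $p(k)$ distinguishes $\mathrm{Enc}(\phi,\sigma)$ from $\mathrm{Enc}(\phi,0^k)$ with advantage $1/p(k)$.*

**Theorem 9 (Completeness for symmetric alternation)** *Suppose that learning is hard and witness encryption exists. For every polynomial $m\ge3$ and every $\beta\ge3$, $\mathsf{GapLearnable}^\beta_{n^2,m}$ is $\mathsf{prS}_2^p$-complete under deterministic many-one reductions.*

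The equivalence between learning and refutation loses polynomial factors, so it could move the threshold. In fact the threshold is the same for ordinary PAC prediction. An *$(m,\epsilon)$-predictor* is a randomized circuit that, for every target in the class and every example distribution, predicts the label of a fresh example from $m$ labelled examples with error probability at most $\epsilon$.

**Theorem 10 (Predictors)** *Theorems 5 and 9 also hold for the problem of separating classes with an $(m,1/4)$-predictor of size $N^2$ from classes with no $(200m,1/3)$-predictor of size $N^\beta$.*

### 2.4. Related work

**DETERMINING LEARNABILITY**

We know of no bounds for meta-PAC learning beyond those of Nanashima (2020), which include a $\Sigma_2^p$ upper bound under derandomization. Schaefer (1999) showed that computing the VC dimension of a succinct class is $\Sigma_3^p$-complete. Mossel and Umans (2002) found a threshold for approximating it, between $\Sigma_3^p$ and $\mathsf{AM}$. Those two results concern samples and place no bound on the learner's computation.

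**MINIMIZING CIRCUITS AND HYPOTHESES**

Gajulapalli (2026) proved that exact minimization of a given circuit is $\Sigma_2^p$-complete. That theorem gives no polynomial gap, whereas Theorem 5 gives a gap with the optimal exponent for learners.

Hirahara (2022) proved that finding a short program for one given distribution is NP-hard. For that task, Hirahara and Nanashima (2026) related two nearby approximation factors to the average-case hardness of NP and to one-way functions. Goldberg and Kabanets (2025) characterized witness encryption by a form of NP-hardness of learning one given distribution. Theorem 9 uses encryption in a similar way. Our learner must serve every target and every distribution, which is what takes the hardness beyond NP.

**TECHNIQUES**

Our upper bounds adapt known tools: random shifts (Lautemann, 1983), sparse strategies (Lipton and Young, 1994), and succinct games (Fortnow et al., 2008). A factor $n/\log n$ also appears in the circuit learning algorithm of Bshouty et al. (1996).

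Lemma 15 is a randomized variant of the gap constructions of Umans (1999). Random tables have been used to turn covering problems into circuit size by Ilango et al. (2020) and Hirahara (2022). Hiding a key in the examples goes back to Decatur et al. (1999). Lemma 14 is a sample compression argument in the sense of Littlestone and Warmuth (1986).

## 3. Discussion and Future Direction

For $\beta\ge3$, the proof of Theorem 5 gives every no-instance a polynomial-size list of tests that defeats all candidate learners of size $N^2$. Anyone who proposes such a learner can be proved wrong in polynomial time from this one list. For $\beta<3$, such lists cannot exist in general unless PH collapses.

Two limitations remain. First, Theorem 6 uses evaluation circuits that are larger than the learner. For $\tau=n^2$ and $2<\beta<3$, we only place the problem between $\mathsf{prS}_2^p$, under the assumptions of Theorem 9, and $\Sigma_2^p$.

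Second, we do not know whether Theorem 9 needs witness encryption. An unconditional version would imply a new circuit lower bound. Indeed, for $\tau=n^2$ and $m=n^3$, one satisfiability query of size $O(mn^2)$ is a refuter. If circuit satisfiability had quasi-linear circuits, every large instance would therefore be a yes-instance.

## 4. Proof Techniques and Sketches

Appendix A proves the upper bounds, Appendix B proves Theorem 6, and Appendix C proves the remaining statements.

### 4.1. Upper Bounds

We let one player choose a learner and the other choose a test. Suppose that some distribution on learners passes every test with probability $1-1/N$. There are only $2^{O(N)}$ essentially different tests, so a vote among $O(N/\log N)$ sampled learners passes all of them. If no such distribution exists, the minimax theorem gives a short list of tests that defeats every learner.

### 4.2. Lower Bounds

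**STEP 1: LOCKED CLASSES**

Each target has a *lock* and a *key*. Its positive examples reveal the lock, and the key determines its labels. A circuit that maps locks to keys then yields a learner.

**STEP 2: LOCKS FROM A RANDOM TABLE**

In the tight case, we choose a random table with almost $N$ rows of almost $N^2$ bits each. A lock points to a copy of the key in every row outside some set $B$. If $\Phi$ is true, no permitted $B$ contains a certain small set of rows, and the learner stores only those rows. If $\Phi$ is false, every moderately small $B$ is permitted.

**STEP 3: COUNTING TABLES BY SHATTERING**

For false $\Phi$, we fix a learner and regard the tables for which it succeeds as a set system. Suppose this system shattered enough cells in almost every row. The learner would then succeed on a single lock with every possible key, which is impossible. Pajor's form of the Sauer–Shelah lemma now shows that the learner succeeds on very few tables. Its description must have almost $N^3$ bits.

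## Appendix A. Upper Bounds

We assume that $n$ is large, since bounded $n$ leaves only finitely many instances. Logarithms are to base 2.

### A.1. The Testing Game

A *candidate* is a circuit $L$ with $m$ samples and size at most $N^2$. A *test* is a tuple $\theta=(u,x_1,\dots,x_m)$. For $\rho\in\{0,1\}^m$, let $V(L,\theta,\rho)=1$ if $L$ accepts the examples labelled by $C(u,\cdot)$ or rejects the examples labelled by $\rho$. Otherwise let $V(L,\theta,\rho)=0$. Define
$$\mathrm{loss}(L,\theta)=\Pr_\rho[V(L,\theta,\rho)=1],\qquad\alpha=1/2.$$
Then $L$ is a refuter iff its loss is at most $\alpha$ on every test. We call $L$ *bad* for $\theta$ if its loss exceeds $\alpha+0.02$.

In the *testing game*, the learner plays $(L,\rho_1,\dots,\rho_w)$ and the adversary plays $(\theta,\rho)$. Here $w$ is a large constant times $|\theta|+|\rho|$. The learner wins if
$$\frac1w\sum_{j=1}^wV(L,\theta,\rho\oplus\rho_j)\le\alpha+0.01.\tag{1}$$
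The winner can be determined in polynomial time.

**Lemma 11**

1. *If $L$ has loss at most $\alpha$ on every test, then some move $(L,\rho_1,\dots,\rho_w)$ always wins.*
2. *If $L$ is bad for $\theta$, then every move containing $L$ loses to $(\theta,\rho)$ for more than a $0.01$ fraction of $\rho$.*

**Proof** For the first item, choose the $\rho_j$ at random and apply Hoeffding's inequality with a union bound over $(\theta,\rho)$. For the second, the mean over $\rho$ of the left side of (1) equals the loss. This mean is at most $\alpha+0.01+\Pr_\rho[\text{the learner loses}]$. ∎

Put $\eta=1/(100N)$.

**Lemma 12 (Sampling)** *There is a power of two $q=O(N/\log N)$ with the following property. Suppose a mixed strategy of the learner loses with probability at most $\eta$ to each move. Draw $q$ candidates independently from it. With probability at least $1-2^{-N}$, fewer than $q/50$ of them are bad for any one test.*

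**Proof** By Lemma 11, a sampled candidate is bad for a fixed test with probability at most $1/N$. Thus at least $q/50$ are bad with probability at most $2^qN^{-q/50}\le N^{-q/100}$. Choose $q$ so that this is at most $2^{-201N}$.

The loss depends on a test only through its labelled examples, for which there are at most $2^N$ possibilities. A union bound finishes the proof. It would also cover $2^{200N}$ possibilities, as needed in Appendix C.3. ∎

**Lemma 13 (Voting)** *Let $L_1,\dots,L_q$ be circuits with $m'$ samples. Suppose that every sample labelled by a member of $\mathscr C$ is accepted by fewer than $q/50$ of them, and that $\Pr_{j,b}[L_j(x,b)=1]\ge0.47$ for every $x$. Then $\mathscr C$ has a refuter with $2m'$ samples, completeness at least $0.69$, and size $O(\sum_j|L_j|)$.*

**Proof** Let $L'$ accept when at least $q/50$ of the circuits accept. It is sound. The fraction of accepting circuits is at most $0.02+L'(x,b)$, so $\Pr_b[L'(x,b)=1]\ge0.45$. The OR of two copies of $L'$ on separate samples has completeness at least $1-0.55^2>0.69$. ∎

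The candidates from Lemma 12 satisfy these hypotheses. A candidate that is not bad for $\theta$ rejects its labelled sample and accepts random labels with probability at least $0.48$, and $0.98\cdot0.48>0.47$. Hence a mixed strategy as in Lemma 12 yields a refuter with $2m$ samples and size $O(N^3/\log N)$.

### A.2. Proof of Theorem 5, Item 1

Let $\beta>2$. The statement that some move of the learner always wins is a $\Sigma_2^p$ statement. It holds on yes-instances by Lemma 11. Conversely, the candidate in such a move is never bad. Lemma 13 with $q=1$ then gives a refuter with $2m$ samples and size $O(N^2)\le N^\beta$. So the statement fails on no-instances.

Now let $\beta\ge3$ and consider a no-instance. No mixed strategy satisfies the hypothesis of Lemma 12. By the minimax theorem, the adversary has a mixed strategy that beats each move of the learner with probability at least $\eta$.

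Suppose the learner's moves have $a$ bits. Draw $\lceil(a+1)/\eta\rceil$ moves from the adversary's strategy. The probability that some move of the learner survives all of them is at most $2^ae^{-(a+1)}<1$. Thus some list of this polynomial length beats every move.

The $\mathsf{prS}_2^p$ predicate takes a move $y$ of the learner and a list $z$ of adversary moves, and checks that $y$ wins against every entry of $z$. ∎

## Appendix B. Hardness below the Threshold

### B.1. Locked Classes

Let $n\ge2k$ be a multiple of $k$, let $m\ge3$, and let $1\le d\le(m+1)/4$. Put $\mathbb F=\mathrm{GF}(2^k)$, and write an example as $(t,v)\in\mathbb F\times\mathbb F^{n/k-1}$.

A *lock* is a polynomial $P$ of degree less than $d$ with coefficients in $\mathbb F^{n/k-1}$. We identify it with a string of $d(n-k)$ bits. Given functions $h_\sigma:\mathbb F\to\{0,1\}$ indexed by *keys* $\sigma$, define
$$f_{P,\sigma}(t,v)=[v=P(t)]\wedge h_\sigma(t).$$
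A *locked class* consists of the functions $f_{P,\sigma}$ for a set of *admitted* pairs $(P,\sigma)$, and possibly the zero function. A *decoder* is a circuit that maps $P$ to $\sigma$ for every admitted pair.

**Lemma 14** *Suppose a locked class has a decoder of size $S_0$, and $(\sigma,t)\mapsto h_\sigma(t)$ has a circuit of size $S_1$. Then the class has a refuter with $m$ samples and an $(m,1/4)$-predictor, each of size $O(S_0+mS_1+m^2nk^2)$.*

**Proof** From a labelled sample, select the first $d$ distinct positive examples, or all of them if there are fewer. Form a hypothesis as follows.

- If fewer than $d$ are selected, use the indicator function of the selected examples.
- Otherwise interpolate $P$ through them, decode $\sigma$, and use $f_{P,\sigma}$. If two selected examples have the same $t$, use the zero function instead.

Suppose the labels come from a member of the class. Its distinct positive examples have distinct $t$ and lie on the graph of its lock. So the hypothesis agrees with the sample, and it equals the target when $d$ examples are selected.

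The refuter accepts iff the hypothesis disagrees with some label. It is therefore sound. For fixed examples, a rejected labelling is determined by the set of selected positions. Since $d<m/2$, at most $\sum_{j\le d}\binom mj\le2^{m-1}$ labellings are rejected.

The predictor evaluates the hypothesis on the challenge. Fix $m+1$ examples and leave one out as the challenge. An error requires that this example be positive and occur only once, and that the others contain fewer than $d$ distinct positive examples. At most $d$ positions have this property. By symmetry, the error probability is at most $d/(m+1)\le1/4$.

Selection costs $O(m^2n)$ gates. Lagrange interpolation and evaluation at $m$ points take $O(m^2n/k)$ field operations, each of which costs $O(k^3)$ gates. We use the decoder once and the circuit for $h$ at most $m$ times. ∎

For a circuit $L$ and a lock $P$, let $L_P$ be the circuit that replaces each example $t\in\mathbb F$ by $(t,P(t))$ and then runs $L$.

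### B.2. Cleared Sets

By padding, assume that $\Phi=\exists y\,\forall z\,R(y,z)$ has $|y|=|z|=k$, that $R$ has size $O(k)$, and that $k$ is large. Let $Q\ge2$ be a power of two with $Q\le\mathrm{poly}(k)$. The set of *rows* is
$$I=[k]\times[2k]\times[Q],\qquad M=|I|=2k^2Q.$$

For each $(\ell,e)\in[k]\times[2k]$, independently choose a $4Q$-wise independent function $g_{\ell,e}:\{0,1\}^\ell\to[Q]$. A random polynomial of degree less than $4Q$ over $\mathbb F$, with truncated output, suffices. For $|y|\le k$ and $B\subseteq I$, put
$$Y(y)=\{(\ell,e,g_{\ell,e}(y_1\cdots y_\ell)):1\le\ell\le|y|,\ e\in[2k]\},$$
$$\mathrm{List}_\ell(B)=\{y\in\{0,1\}^\ell:Y(y)\subseteq B\}.$$
We call $B$ *cleared* if each of its lists has fewer than $4Q$ elements and every $y\in\mathrm{List}_k(B)$ has some $z$ with $R(y,z)=0$.

**Lemma 15**

1. *Being cleared has certificates that can be checked in time $\mathrm{poly}(k)$.*
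2. *If $y$ witnesses $\Phi$, then every cleared set omits one of the $2k^2$ rows of $Y(y)$.*
3. *If $\Phi$ is false, then with probability $1-o(1)$ every set of at most $Q/2$ rows is cleared.*

**Proof** Every member of $\mathrm{List}_{\ell+1}(B)$ extends a member of $\mathrm{List}_\ell(B)$. We can thus compute the lists in order, rejecting if one reaches size $4Q$. The certificate supplies the strings $z$. The second item is immediate from the definition.

For the third item, we only need to bound the lists. Fix $\ell$, a set $B'\subseteq\{\ell\}\times[2k]\times[Q]$ of size at most $Q/2$, and $4Q$ distinct strings $y$ of length $\ell$. The probability that $(\ell,e,g_{\ell,e}(y))\in B'$ for all these $y$ and all $e$ is at most $2^{-8kQ}$. There are at most $k\cdot2^{2kQ}\cdot2^{4kQ}$ choices. The failure probability is therefore at most $k2^{-2kQ}$. ∎

### B.3. Proof of Theorem 6

A family $\mathcal T\subseteq\{0,1\}^X$ *shatters* $Z\subseteq X$ if every assignment to $Z$ extends to a member of $\mathcal T$.

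**Fact 1 (Pajor 1985)** *For finite $X$, every $\mathcal T\subseteq\{0,1\}^X$ shatters at least $|\mathcal T|$ subsets of $X$.*

**PARAMETERS**

We prove both versions together, using keys of length $r$.

- In the unconditional version, $r=km$. We let $h_\sigma$ take the value $\sigma_j$ on the $j$-th element of $\mathbb F$ for $j\le r$, and zero elsewhere. Then $S_1=O(mk^2)$. Set $c=2$.
- If learning is hard, $r=k$ and $h$ is given by Definition 4. Choose $c\ge2$ with $S_1=O(k^c)$.

Fix an integer $\gamma\ge\max(5,\,c+1,\,8/\epsilon)$. Set $n=k^\gamma$, $\delta=1/\gamma$, and $d=\lfloor(m+1)/4\rfloor\ge m/6$. Then $\log N=O(\log k)$, and a lock has at least $N/12$ bits. Let $\lambda$ and $Q$ be the largest powers of two with
$$\lambda\le\frac{N^2}{k^3},\qquad Q\le\frac{N}{k^3r}.$$
Since $r\le km$, we have $Q\ge k/2$ and $r\le N\le2\lambda/k^2$.

**THE CLASS**

Choose the functions $g_{\ell,e}$ and an independent uniform table $T\in\{0,1\}^{I\times[\lambda]}$.

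Consider pairs $(B,J)$ with $B\subseteq I$ and $J:I\times[r]\to[\lambda]$. Such a pair takes
$$M(1+r\log\lambda)=O(N\log N/k)\le N/12$$
bits. After padding with zeros, we regard it as a lock $P$. We admit $(P,\sigma)$ iff
$$B\text{ is cleared, and }T(i,J(i,j))=\sigma_j\text{ for all }i\notin B\text{ and }j\in[r].$$

The circuit $C$ has $T$ and the $g_{\ell,e}$ built in. A representation $u$ consists of $B$, $J$, $\sigma$, and a certificate that $B$ is cleared. If the checks succeed, $C(u,\cdot)=f_{P,\sigma}$. Otherwise $C(u,\cdot)=0$. We can construct $C$ in time $\mathrm{poly}(k)$, so its size is at most $\tau(n)$ for a fixed polynomial $\tau$.

**TRUE SENTENCES**

Let $y$ witness $\Phi$. The decoder stores the rows of $T$ indexed by $Y(y)$. For each such row $i$, it looks up $T(i,J(i,j))$ for all $j\in[r]$. It outputs the result from the first row outside $B$, which exists by Lemma 15.

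The $r\le\lambda$ lookups in one row cost $O(\lambda\log^3\lambda)$ gates in total. To see this, sort the queries together with the row's entries by address, using Batcher's network and placing each entry before its queries. Copy each entry's bit to the queries that follow it, and sort back.

Thus $S_0=O(k^2\lambda\log^3N)=o(N^2)$. Also $mS_1+m^2nk^2=o(N^2)$, because $\gamma>c\ge2$. Lemma 14 gives $C\in\mathsf{Learnable}_{\tau,m}$.

**FALSE SENTENCES**

Fix functions $g_{\ell,e}$ for which the conclusion of Lemma 15(3) holds, and put
$$S=\frac{N^3}{k^7r}.$$
Fix a circuit $L$ of size at most $S$. In the unconditional version, assume also that it takes $m'\le r=n^\delta m$ samples.

**Claim 1** *For every lock $P$, there is a key $\sigma$ such that $L$ is not a refuter for $\{f_{P,\sigma}\}$.*

**Proof** Otherwise $L_P$ is a refuter for the class of all $h_\sigma$. In the unconditional version, this class realizes every labelling of the first $m'$ field elements, so it has no refuter with $m'$ samples. In the other version, $L_P$ has size bounded by a fixed polynomial in $k$, contrary to Definition 4. ∎

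Let $\mathcal T_L$ be the family of tables for which $L$ is a refuter for the resulting class.

**Claim 2** *If $\mathcal T_L$ shatters $Z\subseteq I\times[\lambda]$, then more than $Q/2$ rows contain fewer than $r$ cells of $Z$.*

**Proof** Let $B$ be the set of these rows, and suppose $|B|\le Q/2$. Then $B$ is cleared. For each $i\notin B$, let $J(i,1),\dots,J(i,r)$ point to distinct cells of $Z$ in row $i$. Define $J$ arbitrarily on the other rows, and let $P=(B,J)$.

Let $\sigma$ be any key. Since $Z$ is shattered, some $T\in\mathcal T_L$ satisfies $T(i,J(i,j))=\sigma_j$ for all $i\notin B$ and all $j$. This table admits $(P,\sigma)$, so $L$ is a refuter for $\{f_{P,\sigma}\}$. Neither $L$ nor the function $f_{P,\sigma}$ depends on the table. As $\sigma$ was arbitrary, this contradicts Claim 1. ∎

We count the shattered sets by first choosing $Q/2$ of their sparse rows. Each of those rows has at most $\lambda^r$ possible contents, and every other row has at most $2^\lambda$. Fact 1 gives
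$$|\mathcal T_L|\le2^M\,\lambda^{rQ/2}\,2^{\lambda(M-Q/2)}.$$
Since $M=2k^2Q$ and $r\log\lambda+4k^2\le\lambda/2$,
$$\Pr_T[T\in\mathcal T_L]\le2^{-(Q/2)(\lambda-r\log\lambda-4k^2)}\le2^{-Q\lambda/4}\le2^{-kS/16}.$$

There are $2^{O(S\log S)}=2^{O(S\log k)}$ choices of $L$. With probability $1-o(1)$, none of them is a refuter for the class.

Finally, $k^8\le n^\epsilon$. For $r=km$, we get $S=N^2(n+1)/k^8\ge N^2n^{1-\epsilon}$. For $r=k$, we get $S=N^3/k^8\ge N^{3-\epsilon}$. ∎

Item 2 of Theorem 5 follows by taking $\epsilon<3-\beta$, since $N=\Theta(n)$ for constant $m$.

## Appendix C. Remaining Proofs

### C.1. Proof of Corollary 7

We use the halving method of Bshouty et al. (1996). With an NP oracle, a uniform satisfying assignment of a satisfiable circuit can be sampled in expected polynomial time (Bellare et al., 2000).

Keep a list of adversary moves in the testing game, initially empty. Call a move of the learner *alive* if it wins against the whole list. By Lemma 11, some move is always alive.

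In each round, sample enough uniform alive moves that, with probability at least $1/2$, the fraction beaten by every adversary move is estimated within $\eta/2$. Polynomially many suffice by Hoeffding's inequality. Use the oracle to find an adversary move that beats more than an $\eta$ fraction of the sample, and add it to the list. If there is none, stop.

A round with accurate estimates either stops or removes at least an $\eta/2$ fraction of the alive moves. So we stop after polynomially many rounds in expectation. The uniform distribution on the last sample satisfies the hypothesis of Lemma 12.

Construct a circuit $L$ from this distribution by Lemmas 12 and 13. Choose $O(N)$ random strings $\rho_j\in\{0,1\}^{2m}$. Use the oracle to check that $L$ is sound and that, for all $x$ and $\rho$, it accepts at least half of the pairs $(x,\rho\oplus\rho_j)$. A circuit that passes is a refuter, by averaging over $\rho$. A sound circuit with completeness $0.69$ passes with high probability, by Hoeffding's inequality and a union bound. We repeat the construction until the check succeeds.

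For the second statement, we may assume $\beta>2$. Being a refuter with six samples is a coNP property. We can therefore decide $\Phi$ by applying the reduction of Theorem 5, running the supposed algorithm with a polynomial time limit, and checking its output with the oracle. ∎

### C.2. Proof of Theorem 9

Membership follows from Theorem 5. For hardness, let $R(y,z)$ be the predicate of a $\mathsf{prS}_2^p$ problem on a given instance. Pad so that $|y|=|z|=k$ is large and at least the instance length. Write $\phi_z$ for the circuit $R(\cdot,z)$.

Take $h$ from Definition 4, $d=1$, and $n=k^\gamma$. Admit all pairs
$$\big((z,\mathrm{Enc}(\phi_z,\sigma;\rho)),\ \sigma\big),$$
where $\rho$ denotes the coins of the encryption and the lock is padded to $n-k$ bits. With representations $u=(z,\sigma,\rho)$, the evaluation circuit has size $\mathrm{poly}(k)+O(n)$. The polynomial does not depend on $\gamma$, so the size is at most $n^2$ for large $\gamma$.

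On a yes-instance, a single $y$ satisfies every $\phi_z$. Decryption with this $y$ is a decoder of size $\mathrm{poly}(k)$. For large $\gamma$, Lemma 14 gives a refuter of size at most $N^2$.

On a no-instance, fix $z$ such that $\phi_z$ is unsatisfiable. Suppose $L$ is a refuter of size $N^\beta$ with $m'$ samples. Draw $P=(z,\mathrm{Enc}(\phi_z,0^k))$. Every resulting circuit $L_P$ has completeness at least $1/2$.

Fix $\sigma$ and $t_1,\dots,t_{m'}$. If $P$ contained an encryption of $\sigma$, then $L_P$ would never accept these examples labelled by $h_\sigma$. By security, it accepts them with probability at most $1/100$.

Now draw $q=O(km')$ independent locks. Apply Hoeffding's inequality and a union bound over the $2^{k(m'+1)}$ choices of $\sigma,t_1,\dots,t_{m'}$. For some outcome, the $q$ circuits satisfy Lemma 13 for $\mathscr H_k$. This gives $\mathscr H_k$ a refuter of size $\mathrm{poly}(k)$, contrary to Definition 4. ∎

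### C.3. Proof of Theorem 10

**UPPER BOUNDS**

Let $\ell$ be the power of two with $100m\le\ell<200m$. Candidates are now randomized predictors with $m$ samples and size at most $N^2$. A test is a tuple $(u,x_1,\dots,x_\ell)$. The string $\rho$ specifies $m$ training indices, a challenge index, and the candidate's coins. The predicate $V$ records a prediction error, and $\alpha=1/4$.

An $(m,1/4)$-predictor has loss at most $\alpha$ on every test. There are at most $2^{200N}$ labelled lists, so Lemmas 11 and 12 hold unchanged. It remains to replace Lemma 13.

Suppose fewer than $q/50$ of $L_1,\dots,L_q$ are bad for any one test. The new predictor takes $\ell-1$ samples and inserts its challenge at a uniform position among them. It draws $m$ uniform indices from this list and runs a uniform $L_j$ on those examples and the challenge. If the challenge's index is drawn, it supplies the label 0.

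The position of the challenge is uniform and independent of the resulting list. Conditioned on the list, the error probability is therefore at most
$$m/\ell+0.02+(\alpha+0.02)\le0.3.$$
The size is $O(qN^2)$. The proof in Appendix A.2 now applies.

**LOWER BOUNDS**

Lemma 14 already supplies the predictors for yes-instances.

If learning is hard, then for every polynomial $p$ and all large $k$, the class $\mathscr H_k$ has no predictor of size $p(k)$ and error $0.4$. Otherwise, keep the infinitely many lengths where such a predictor exists and use the zero class at the other lengths. This class is non-uniformly learnable, so it has polynomial-size refuters (Nanashima, 2020, Theorem 26). That contradicts Definition 4.

This proves the conditional case of Claim 1 for predictors. For the unconditional case, take a uniform key and the uniform distribution on the examples $(t,P(t))$ for the first $r$ field elements. Since $200m\le r/4$, the challenge is unseen with probability at least $3/4$. Some key therefore causes error at least $3/8>1/3$.

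Claim 2 and the count of circuits use no other property of refuters. They apply with "$(200m,1/3)$-predictor" in place of "refuter".

In Appendix C.2, let $L$ be a predictor with error $1/3$, and run $L_P$ with a fresh lock $P=(z,\mathrm{Enc}(\phi_z,0^k))$. Apply security for each fixed target, sample and challenge, and then average. The result is a polynomial-size predictor for $\mathscr H_k$ with error at most $1/3+1/100<0.4$, a contradiction. ∎

### C.4. Proof of Proposition 2

It is PP-hard to decide whether a formula $\phi$ is satisfied by at most half of its assignments. Take a large $n>|\phi|$ and regard $\phi$ as a formula in $u_2,\dots,u_n$. Define
$$\psi(u)=(u_1\wedge\phi(u))\vee(\neg u_1\wedge\neg u_2).$$
Then $\psi(0^n)=1$ and $\Pr[\psi=1]=\frac14+\frac12\Pr[\phi=1]$.

Let $C(u,x)=\psi(u)\wedge u_i$ if $x$ is the $i$-th unit vector, and let $C(u,x)=0$ if $x$ is not a unit vector. This circuit has size $O(n)$. The labellings that its class realizes on the $n$ unit vectors are exactly the satisfying assignments of $\psi$. If $\Pr[\phi=1]>1/2$, there is consequently no refuter with $n$ samples.

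If $\Pr[\phi=1]\le1/2$, the following circuit is a refuter.

1. If some example is not a unit vector, accept iff the first such example has label 1.
2. Otherwise, if two examples are equal, accept iff the first such pair has different labels.
3. Otherwise, arrange the labels into a string $u$ according to their unit vectors, and accept iff $\psi(u)=0$.

Each case is sound and accepts at least half of the labellings. The size is $O(n^3)\le N^2$. ∎
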